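\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Conditions for Balance in Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dasgupta's cost function gives the same value to all binary cluster trees of a clique. Pan, Zheng and Fan \cite{pan2021} proved that structural entropy, which charges the logarithm of the cluster size, is minimized on cliques exactly by the balanced binary trees. In this paper, we extend their theorem to other cost functions and to other graphs. We show that the logarithm can be replaced by any strictly concave $g$ with $(xg(x))'''<0$. Among the powers $(x^p-1)/p$, the theorem holds if and only if $-1<p<1$. We describe all functions that favor balanced trees by an irredundant system of linear inequalities, and show that concavity is not necessary. This answers the first open problem of \cite{pan2021}. For structural entropy, we prove a stability inequality with the best constant. If the weights of a clique vary in $[1,1+\eps]$, an optimal tree splits each cluster $S$ into two parts whose sizes differ by at most $\max\{1,O(\eps|S|)\}$, which is tight. On an arbitrary weighted graph whose nontrivial random walk eigenvalues have absolute value at most $\lambda$, an optimal binary tree has mean squared imbalance $O(\lambda\log(2/\lambda))$.
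\end{abstract}

\section{Introduction}

A hierarchical clustering of a graph is a rooted tree whose leaves are the vertices and whose internal nodes are nested clusters. Dasgupta \cite{dasgupta} proposed to evaluate such a tree by charging each edge the size of the smallest cluster that contains it. He also considered charging an increasing function $g$ of this size. For $g(x)=x$, all binary trees of a clique have the same cost. Cohen-Addad et al.\ \cite{cohen} showed that this indifference is necessary for a cost function to be admissible, and Ando and Tsukuba \cite{ando} recently classified admissible functions given by polynomials of low degree.

The structural entropy of Li and Pan \cite{lipan} behaves differently. Pan, Zheng and Fan \cite{pan2021} showed that on cliques it corresponds to $g=\log$, and that its minimizers there are precisely the trees that halve every cluster as evenly as possible \cite[Theorem 2.2]{pan2021}. They observed that concavity alone does not explain this, since $1-e^{-x}$ prefers to split $K_6$ into $K_2$ and $K_4$. They asked whether concavity is necessary, and whether there is an explicit necessary and sufficient condition. They also suggested, without a quantitative statement, that the balance survives small changes of the weights. The conference version \cite{pan2025} adds approximation algorithms for expander-like and well-clustered graphs. To our knowledge, the questions on balance have remained open.

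Extremal trees for sums of functions of cluster sizes are also studied in phylogenetics \cite{cleary,fischer}. In those sums each cluster counts once. Here a cluster is weighted by the number of pairs that it separates, which leads to a different problem.

In this paper, we show that balance is governed by a condition of \emph{third} order. Our starting point is the exchange of two subtrees used in \cite{pan2021}, where the idea is credited to \cite{cohen}. We prove an exact identity for the effect of this exchange, valid for every $g$ and for subtrees of all sizes. The cost saved is a nonnegative combination of a second divided difference of $-g$ and two third divided differences of $-xg(x)$. This gives our main result, Theorem \ref{thm:main}, and the exact range $-1<p<1$ of exponents, of which the logarithm is the midpoint. We then determine the minimal system of inequalities that characterizes balance for arbitrary $g$, and exhibit a non-concave solution.

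For the logarithm, the identity also measures how much an unbalanced tree loses, with the best constant. This lets us pass from uniform cliques to weighted graphs. We find that exact balance on $K_n$ tolerates relative perturbations of order $1/n$ and no more, and that the worst imbalance grows linearly with larger perturbations. Approximate balance holds on all good spectral expanders, however sparse or irregular they are.

Section \ref{sec:cost} treats general cost functions on cliques, and Section \ref{sec:graphs} treats structural entropy on weighted graphs. Section \ref{sec:conclusions} lists some remaining questions. Three longer proofs are given in the appendices.

\section{Cost functions that favor balanced trees}\label{sec:cost}

In this section, we prove the exchange identity and derive from it our conditions for balance.

\subsection{Notations}

Let $G=(V,E,w)$ be an undirected graph with positive weights and without loops or isolated vertices. Let $d_u$ be the weighted degree of $u$, and $\vol(S)=\sum_{u\in S}d_u$. A cluster tree $T$ is a rooted tree with leaf set $V$ in which every internal node has at least two children. We identify a node with the set of leaves below it, and write $u\vee v$ for the least common ancestor (LCA) of $u$ and $v$. By the proof of \cite[Theorem 2.1]{pan2021}, the structural entropy of $G$ on $T$ is
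\begin{equation}\label{eq:SE}
\mathcal H^T(G)=\frac1{\vol(V)}\sum_{\text{ordered }(u,v)\in E}w(u,v)\log_2\frac{\vol(u\vee v)}{d_u}.
\end{equation}
We take this as the definition, and put $\mathcal H(G)=\min_T\mathcal H^T(G)$.

A node of a binary tree has \emph{split} $(a,b)$ if its children have sizes $a$ and $b$. A \emph{balanced binary tree} (BBT) has $|a-b|\le1$ at every internal node. For $g:\{2,3,\dots\}\to\mathbb R$, the cost of a binary tree $T$ of $K_n$ is
\[
\Gamma_g(T)=\sum_{\{u,v\}}g(|u\vee v|)=\sum_{(a,b)\in T}ab\,g(a+b),
\]
where the last sum has one term for each internal node. Thus $\mathcal H^T(K_n)=\Gamma_{\ln}(T)/(\binom n2\ln2)$. We call $g$ \emph{balancing} if, for every $n$, the BBTs minimize $\Gamma_g$ among binary trees. It is \emph{strictly balancing} if they are the only minimizers.

If a node has three or more children, merging two of them strictly lowers the cost for any strictly increasing $g$. It also strictly lowers \eqref{eq:SE} when all pairs are edges. So in these cases every optimal cluster tree is binary. In our terms, \cite[Theorem 2.2]{pan2021} says that $\ln$ is strictly balancing.

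Let $q(k)=\lfloor k^2/4\rfloor$. Let $F(n)$ be the cost of a BBT with $n$ leaves, where $F(0)=F(1)=0$, and put
\[
\sigma(a,b)=F(a)+F(b)+ab\,g(a+b)-F(a+b).
\]
This is symmetric, and it vanishes if $ab=0$ or $|a-b|\le1$. Telescoping gives
\begin{equation}\label{eq:telescope}
\Gamma_g(T)-F(n)=\sum_{(a,b)\in T}\sigma(a,b).
\end{equation}
Every split occurs at the root of a tree whose two subtrees are BBTs. So $g$ is balancing if and only if $\sigma(a,b)\ge0$ whenever $1\le a\le b-2$, and strictly balancing if and only if all these inequalities are strict.

We write $\varphi[x_0,\dots,x_r]$ for the divided difference of $\varphi$. We need a classical fact on higher-order convexity \cite{popoviciu}: a divided difference at integers $x_0<\dots<x_r$ is a convex combination of those of the same order at consecutive integers in $[x_0,x_r]$. It follows by induction on $x_r-x_0$, since a missing point $y$ can be inserted by
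\[
(x_r-x_0)\varphi[x_0,\dots,x_r]=(y-x_0)\varphi[x_0,\dots,x_{r-1},y]+(x_r-y)\varphi[y,x_1,\dots,x_r].
\]

\subsection{Exchanges of subtrees}

Consider a node with children $A$ and $B$ of sizes $a<b$. Let $B_1,B_2$ be the children of $B$. Let $A_1,A_2$ be either the children of $A$ or the pair $\emptyset,A$. An \emph{exchange} replaces $A$ and $B$ by $A_1\cup B_1$ and $A_2\cup B_2$, and keeps the subtrees on the four pieces. Let $a_i=|A_i|$ and $b_i=|B_i|$, and put
\[
n=a+b,\qquad m_i=a_i+b_i,\qquad \delta=m_1m_2-ab.
\]
The exchange is \emph{rebalancing} if $\delta>0$, that is, if $a<m_1,m_2<b$. It lowers the cost by
\begin{equation}\label{eq:D}
D(g)=a_1a_2\,g(a)+b_1b_2\,g(b)-a_1b_1\,g(m_1)-a_2b_2\,g(m_2)-\delta\,g(n).
\end{equation}
If $|A|=1$, then $a_1a_2=0$, so $g(1)$ may be given any value.

\begin{lemma}\label{lem:identity}
Let $a_1,a_2,b_1,b_2\ge0$ be real numbers, and put $a=a_1+a_2$ and $b=b_1+b_2$. Suppose that $0<a<m_1,m_2<b$. For any function $g$ and $f(x)=xg(x)$,
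\[
D(g)=-\delta\bigl(\omega_0\,g[a,b,n]+\omega_1\,f[a,m_1,b,n]+\omega_2\,f[a,m_2,b,n]\bigr),
\]
where
\[
\omega_0=\frac{(a_1b_2-a_2b_1)^2}{m_1m_2},\qquad
\omega_1=\frac{a_1b_1m_2}{m_1},\qquad
\omega_2=\frac{a_2b_2m_1}{m_2}.
\]
Moreover, $\omega_0+\omega_1+\omega_2=W$, where $W=a_1b_2+a_2b_1>0$.
\end{lemma}

\begin{proof}
Since $m_i>a$, both $b_i$ are positive, and so $W>0$. Put $P=a_1a_2+b_1b_2$ and $Q=a_1b_1+a_2b_2$. Then $ab=Q+W$, $m_1m_2=P+W$ and $\delta=P-Q$. Hence $D(1)=0$. Also $D(x)=0$, because
\[
a_1a_2a+b_1b_2b+abn=\tfrac13(n^3-a_1^3-a_2^3-b_1^3-b_2^3)=a_1b_1m_1+a_2b_2m_2+m_1m_2n.
\]
It follows that
\[
-D(x^2)=D(x(n-x))=P(Q+W)-Q(P+W)=\delta W.
\]

Let $\pi$ be the polynomial of degree at most two that agrees with $f$ at $a,b,n$. At these three points, $g(x)$ equals $\pi(0)/x$ plus an affine function. So $\pi(0)=abn\,g[a,b,n]$. Since $(m_i-a)(m_i-b)=-\delta$, Newton's interpolation formula gives
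\[
f(m_i)-\pi(m_i)=\delta\,(n-m_i)\,f[a,m_i,b,n].
\]
Substituting in \eqref{eq:D}, we obtain
\[
D(g)=abn\,D(1/x)\,g[a,b,n]-\delta\,\omega_1f[a,m_1,b,n]-\delta\,\omega_2f[a,m_2,b,n].
\]
This is the claimed formula with a constant $\theta$, independent of $g$, in place of $\omega_0$. For $g=x^2$, all three divided differences equal $1$, so $\theta=W-\omega_1-\omega_2$. Finally, expansion gives
\[
Wm_1m_2-a_1b_1m_2^2-a_2b_2m_1^2=W^2-4a_1a_2b_1b_2=(a_1b_2-a_2b_1)^2,
\]
so $\theta=\omega_0$.
\end{proof}

For integers $1\le a\le b-2$, the \emph{standard exchange} has
\[
a_1=\lfloor a/2\rfloor,\quad a_2=\lceil a/2\rceil,\quad b_1=\lceil b/2\rceil,\quad b_2=\lfloor b/2\rfloor.
\]
This is the exchange of \cite{pan2021}. It has $|m_1-m_2|\le1$ and $\delta=q(b-a)>0$. Denote its gain \eqref{eq:D} by $D_{a,b}(g)$. Expanding $F(a)$, $F(b)$ and $F(n)$ at their roots gives
\begin{equation}\label{eq:rec}
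\sigma(a,b)=D_{a,b}(g)+\sigma(a_1,b_1)+\sigma(a_2,b_2).
\end{equation}
Induction on $a+b$ now gives the following.

\begin{lemma}\label{lem:induction}
If $D_{a,b}(g)\ge0$ for all $1\le a\le b-2$, then $\sigma(a,b)\ge D_{a,b}(g)$ for all these pairs. So $g$ is balancing, and it is strictly balancing if all the gains are positive.
\end{lemma}

For the logarithm we need a quantitative bound. Throughout the paper,
\[
c_0=\tfrac34-\ln2=0.05685\ldots.
\]

\begin{lemma}\label{lem:log}
In the setting of Lemma \ref{lem:identity}, if $a_1\le a_2$ and $b_1\ge b_2$, then $D(\ln)\ge4c_0\,ab\,\delta/n^2$. If $a_1=a_2$ and $b_1=b_2$, then also $D(\ln)\le c_0\delta$.
\end{lemma}

\begin{proof}
We take divided differences under the integral in $\ln x=\int_0^\infty(\frac1{s+1}-\frac1{s+x})\,ds$. Lemma \ref{lem:identity} then reads
\[
D(\ln)=\delta\int_0^\infty\Bigl(\omega_0+\frac{\omega_1s}{s+m_1}+\frac{\omega_2s}{s+m_2}\Bigr)\frac{ds}{(s+a)(s+b)(s+n)}.
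\]
Let $m=n/2$. We have
\[
\omega_1m_1+\omega_2m_2=a_1b_2(a_2+b_1)+a_2b_1(a_1+b_2)\le Wm,
\]
because the two factors in parentheses sum to $n$ and the larger one has the smaller coefficient. The function $z\mapsto s/(s+z)$ is convex and decreasing. By Jensen's inequality at the points $0,m_1,m_2$, the bracket in the integral is at least $Ws/(s+m)$. Next, $2W-ab=(a_2-a_1)(b_1-b_2)\ge0$. Therefore
\begin{equation}\label{eq:integral}
D(\ln)\ge\frac\delta2\int_0^\infty\frac{ab}{(s+a)(s+b)}\cdot\frac{s\,ds}{(s+m)(s+2m)},
\end{equation}
with equality if $a_1=a_2$ and $b_1=b_2$. Since $a+b=2m$,
\[
\frac{ab}{(s+m)^2}\le\frac{ab}{(s+a)(s+b)}\le\frac{m^2}{(s+m)^2}.
\]
Both claims now follow from
\[
\int_0^\infty\frac{s\,ds}{(s+m)^3(s+2m)}
=\frac1{m^2}\int_1^\infty\Bigl(-\frac1{u^3}+\frac2{u^2}-\frac2u+\frac2{u+1}\Bigr)du=\frac{2c_0}{m^2}.\qedhere
\]
\end{proof}

\subsection{Conditions for total balance}

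We measure the concavity of $g$ at $j\ge3$ by
\[
\kappa(j)=(j^3-j)\bigl(2g(j)-g(j-1)-g(j+1)\bigr).
\]
For $f(x)=xg(x)$, direct expansion gives
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa(j)&=-2(j^3-j)\,g[j-1,j,j+1],\\
\kappa(j+1)-\kappa(j)&=-6j(j+1)\,f[j-1,j,j+1,j+2].
\end{aligned}
\end{equation}
So for smooth $g$, the sequence $\kappa$ is positive if $g''<0$, and strictly increasing if $(xg)'''<0$.

\begin{theorem}\label{thm:main}
Let $g:\{2,3,\dots\}\to\mathbb R$.
\begin{itemize}
\item[(a)] Suppose that
\begin{equation}\label{eq:criterion}
0\le\kappa(3)\le\kappa(4)\le\kappa(5)\le\cdots.
\end{equation}
Then no rebalancing exchange in any binary tree raises $\Gamma_g$, and $g$ is balancing. If all inequalities in \eqref{eq:criterion} are strict, then every rebalancing exchange lowers $\Gamma_g$, and $g$ is strictly balancing.
\item[(b)] If $g$ is balancing, then $\kappa(3)\ge0$, and for every odd $m\ge3$,
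\begin{equation}\label{eq:necessary}
\sum_{j=m+1}^{2m-1}\frac{2m-j}{j^3-j}\bigl(\kappa(j)-\kappa(m)\bigr)\ge0.
\end{equation}
For every $g$, the left side equals $\sigma(m-1,m+1)$.
\item[(c)] If $\kappa$ is monotone, then $g$ is balancing if and only if \eqref{eq:criterion} holds.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), choose $g(1)$ so that $\kappa(2)=\kappa(3)/2$. By \eqref{eq:kappa}, the second divided differences of $g$ and the third divided differences of $f$ at consecutive positive integers are nonpositive, and negative in the strict case. The same then holds at any distinct positive integers. Now apply Lemmas \ref{lem:identity} and \ref{lem:induction}.

For (b), first note that $\sigma(1,3)=2g(3)-g(2)-g(4)=\kappa(3)/24$. For a standard exchange, let $K(j)$ be the gain of the function $x\mapsto\min\{x,j\}$. Since $D(1)=D(x)=0$, \eqref{eq:D} gives
\begin{equation}\label{eq:K}
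K(j)=\begin{cases}
-a_1a_2\max\{j-a,0\}&\text{if }j\le\lfloor n/2\rfloor,\\
\delta\max\{n-j,0\}&\text{if }j\ge b.
\end{cases}
\end{equation}
On $\{2,\dots,n\}$, the function $g$ differs from $\sum_{j=3}^{n-1}\frac{\kappa(j)}{j^3-j}\min\{x,j\}$ by an affine function, since the two have the same second differences.

Take $(a,b)=(m-1,m+1)$ with $m$ odd. Then $\delta=1$, and the last two terms of \eqref{eq:rec} vanish. Hence
\[
\sigma(m-1,m+1)=D_{m-1,m+1}(g)=\frac{K(m)}{m^3-m}\kappa(m)+\sum_{j=m+1}^{2m-1}\frac{2m-j}{j^3-j}\kappa(j).
\]
For $g=-1/x$ we have $\kappa\equiv2$. Its gain is zero by Lemma \ref{lem:identity}, since $\omega_0=0$ and $f$ is constant. So the coefficients on the right sum to zero, which proves (b).

For (c), the nondecreasing case follows from (a) and (b). If $\kappa$ is nonincreasing and $g$ is balancing, \eqref{eq:necessary} forces $\kappa$ to be constant on $[m,2m-1]$ for every odd $m\ge3$. Then $\kappa$ is a nonnegative constant, and \eqref{eq:criterion} holds.
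\end{proof}

\begin{corollary}\label{cor:powers}
Let $g_p(x)=(x^p-1)/p$ and $g_0=\ln$. Then $g_p$ is strictly balancing if and only if $|p|<1$, and balancing if and only if $|p|\le1$.
\end{corollary}

\begin{proof}
We have $g_p''=(p-1)x^{p-2}$ and $(xg_p)'''=(p^2-1)x^{p-2}$. If $|p|<1$, then \eqref{eq:criterion} holds strictly. If $|p|=1$, then $\kappa$ is a nonnegative constant, so $g_p$ is balancing but $\sigma(2,4)=0$. If $|p|>1$, then $\kappa$ is strictly decreasing and $\sigma(2,4)<0$.
\end{proof}

The case $p=0$ is the theorem of Pan, Zheng and Fan. Theorem \ref{thm:main} also shows that $\ln(x+s)$ and $x/(x+s)$ are strictly balancing for all $s>0$. It explains their counterexample as well. For $1-e^{-x}$, the sequence $\kappa(j)$ is proportional to $(j^3-j)e^{-j}$, which decreases strictly from $j=3$ on. So BBTs fail to be optimal on $K_{2m}$ for every odd $m\ge3$.

For arbitrary $g$, we can write the inequalities $\sigma(a,b)\ge0$ in closed form. One might hope that a few of them imply the rest. The next theorem shows that none can be dropped. Put $t(0)=t(1)=0$ and $t(k)=q(k)g(k)$ for $k\ge2$. For $k\ge1$, put
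\[
\tau(k)=t(k+1)-2t(k)+t(k-1),\qquad h(k)=\sum_{i\ge0:\ 2^i\mid k}\tau(k/2^i).
\]

\begin{theorem}\label{thm:exact}
A function $g$ is balancing if and only if
\begin{equation}\label{eq:exact}
q(b-a)\,g(a+b)\le\sum_{k=a+1}^{b-1}\min\{k-a,\,b-k\}\,h(k)\qquad\text{for all }1\le a\le b-2.
\end{equation}
It is strictly balancing if and only if all these inequalities are strict. For each pair $(a,b)$, some $g$ violates the inequality of that pair and satisfies all the others.
\end{theorem}

The proof is in Appendix \ref{app:exact}. It follows that the cone of functions for which BBTs are optimal on $K_2,\dots,K_N$ has exactly $\lfloor(N-2)^2/4\rfloor$ facets. We close this section by showing that concavity is not necessary.

\begin{theorem}\label{thm:nonconcave}
The increasing function $g(x)=\ln x+\max\{x-40,0\}/1000$ is strictly balancing, and it is not concave on the integers.
\end{theorem}

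\begin{proof}
We have $g(39)+g(41)-2g(40)=\ln\frac{1599}{1600}+\frac1{1000}>0$. For a standard exchange, $D(g)=D(\ln)-K(40)/1000$. If $n\ge80$, then $K(40)\le0$ by \eqref{eq:K}, so $D(g)>0$.

Let $n<80$. By \eqref{eq:D}, $K$ is convex on $[a,b]$. Together with \eqref{eq:K}, this gives $K(j)\le K(b)=a\delta$ for all $j$. Lemma \ref{lem:log} and $b\ge n/2$ give $D(\ln)\ge2c_0a\delta/n>a\delta/1000$. So again $D(g)>0$, and Lemma \ref{lem:induction} applies.
\end{proof}

\section{Robustness of balance for structural entropy}\label{sec:graphs}

In this section, $g=\ln$ and $\Gamma=\Gamma_{\ln}$. We first show that a nearly optimal tree of a clique is nearly balanced on average. Then we let the graph vary.

\begin{theorem}\label{thm:stability}
For every $n\ge2$ and every binary cluster tree $T$ of $K_n$,
\[
\binom n2\ln2\cdot\bigl(\mathcal H^T(K_n)-\mathcal H(K_n)\bigr)=\Gamma(T)-F(n)\ \ge\ c_0\sum_{(a,b)\in T}\frac{4ab}{(a+b)^2}\left\lfloor\frac{(a-b)^2}4\right\rfloor.
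\]
The constant $c_0=3/4-\ln2$ is the best possible.
\end{theorem}

\begin{proof}
The inequality follows from \eqref{eq:telescope} and Lemmas \ref{lem:induction} and \ref{lem:log}. For odd $m\ge3$, join BBTs of sizes $m-1$ and $m+1$ at a root. The excess cost is $D_{m-1,m+1}(\ln)\le c_0$, while the sum equals $1-1/m^2$. Let $m\to\infty$.
\end{proof}

The next theorem makes precise the robustness suggested in \cite{pan2021}. The perturbed graph need not be regular, so the volumes in \eqref{eq:SE} change together with the weights.

\begin{theorem}\label{thm:robust}
\begin{itemize}
\item[(a)] Let $G$ be a complete graph on $n$ vertices with weights in $[1,1+\eps]$. Every tree of minimum structural entropy is binary, and each of its splits satisfies
\[
|a-b|\le\max\{1,\ 1000\,\eps\,(a+b)\}.
\]
In particular, it is a BBT if $\eps<1/(500n)$.
\item[(b)] Let $j,k\ge1$ be integers, $n=2^j(2k+1)$ and $\eps=4/(2k+1)$. There is a complete graph on $n$ vertices with weights in $[1,1+\eps]$ for which the root split of every optimal tree has $|a-b|>\eps n/8$. In particular, for $j=1$ we have $\eps=8/n$, and no optimal tree is a BBT.
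\end{itemize}
\end{theorem}

An exchange affects about $n^2$ pairs, which is too many to obtain a bound linear in $\eps$. In Appendix \ref{app:robust} we move single leaves instead, and compare their total effect with Theorem \ref{thm:stability}.

Finally, we consider arbitrary weighted graphs. Here balance is measured by the stationary distribution $p(S)=\vol(S)/\vol(V)$. For a binary tree $T$, let
\[
J(T)=\sum p(A)p(B)\Bigl(\frac{p(A)-p(B)}{p(A)+p(B)}\Bigr)^2,
\]
where the sum is over the internal nodes and $A,B$ are their children. Thus $2J(T)$ is the mean squared relative imbalance at the LCA of two independent stationary vertices, counted as zero if they coincide.

\begin{theorem}\label{thm:spectral}
Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the random walk on $G$, and let $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$. Every binary tree $T$ of minimum structural entropy satisfies
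\[
J(T)\le14\,\lambda\ln(2/\lambda).
\]
\end{theorem}

The proof is in Appendix \ref{app:spectral}. The bound does not depend on $n$. On $d$-regular graphs with $\lambda=O(1/\sqrt d)$, for instance, it is $O(\log d/\sqrt d)$.

\section{Conclusions and future discussions}\label{sec:conclusions}

We have shown that the optimality of balanced trees on cliques follows from the concavity of $g$ together with a third-order condition on $xg(x)$. This criterion is exact when $\kappa$ is monotone, and Theorem \ref{thm:exact} gives the minimal system of inequalities in general. For structural entropy, balance is stable, and it persists on perturbed cliques and on expanders.

Three questions remain. First, we do not know the optimal trees for $g_p$ with $p<-1$. Second, we do not know whether the order $\lambda\log(1/\lambda)$ in Theorem \ref{thm:spectral} is tight, and Theorem \ref{thm:robust} suggests that a nearly quadratic bound may hold on regular graphs, apart from rounding. Third, trees of bounded height have nodes with many children, and it would be useful to have an exchange identity for them.

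\appendix

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Let $M(k)=F(\lfloor k/2\rfloor)+F(\lceil k/2\rceil)$, so that $F(k)=M(k)+t(k)$ for all $k\ge0$. Recurrences of this form are treated in general in \cite{hwang}. Write $\Delta^2F(k)=F(k+1)-2F(k)+F(k-1)$. We have $\Delta^2M(2i)=\Delta^2F(i)$ and $\Delta^2M(2i+1)=0$. By induction, $\Delta^2F(k)=h(k)$ for all $k\ge1$. Summation by parts gives
\[
F(a)+F(b)-M(a+b)=\sum_{k=a+1}^{b-1}\min\{k-a,b-k\}\,h(k).
\]
Since $q(a+b)-ab=q(b-a)$, we also have
\begin{equation}\label{eq:sigmaM}
\sigma(a,b)=F(a)+F(b)-M(a+b)-q(b-a)\,g(a+b).
\end{equation}
So $\sigma(a,b)$ is the right side of \eqref{eq:exact} minus the left side. This proves both equivalences.

For the last claim, note that any sequence $F(2),F(3),\dots$ arises from a unique $g$, namely $g(k)=(F(k)-M(k))/q(k)$. So we may prescribe $F$. We write an unbalanced split as $(k-j,j)$, with $j<k$ and $2j-k\ge2$, and put $\rho(j,k)=q(2j-k)/q(k)$.

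Fix $(a,b)$ and let $n=a+b\le2b-2$. Set $F(k)=0$ for $k<b$, $F(b)=-1$, and $F(k)=-1/\rho(b,k)$ for $b<k\le n$. For $k\le n$ we have $\lceil k/2\rceil<b$. So $M(k)=F(k-j)=0$, and \eqref{eq:sigmaM} becomes
\[
\sigma(k-j,j)=F(j)-\rho(j,k)F(k).
\]
There are three cases.
\begin{itemize}
\item[] \textbf{Case 1:} $j<b$. Then $\sigma=-\rho(j,k)F(k)\ge0$, strictly if $k=n$.
\item[] \textbf{Case 2:} $j=b$. Then $\sigma=0$.
\item[] \textbf{Case 3:} $j>b$. We claim that $\sigma>0$, that is, $\rho(b,j)\rho(j,k)>\rho(b,k)$. With $x=2b-k$, $y=2j-k$ and $\ell=k-j\ge1$, this reads
\[
\frac{q(x+\ell)}{q(x)}>\frac{q(y+\ell)}{q(y)}.
\]
It holds because $x\ge2$, $y\ge x+2$, and $q(z+1)/q(z)=1+1/\lfloor z/2\rfloor$ for all $z\ge2$.
\end{itemize}
Thus all inequalities with $k\le n$ hold, and $(a,b)$ is the only tight one with $k=n$. Raise $F(n)$ slightly. Among the inequalities with $k\le n$, exactly the one for $(a,b)$ now fails. For $k=n+1,n+2,\dots$ in turn, choose $g(k)$ so negative that \eqref{eq:sigmaM} is positive for all unbalanced splits of $k$. This completes the proof. \qed

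\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}

Optimal trees are binary, as noted in Section \ref{sec:cost}. For part (a) we assume $\eps\le1/1000$, since the bound is trivial otherwise.

For nonempty $Y\subseteq V$, let $\bar d(Y)=\vol(Y)/((n-1)|Y|)\in[1,1+\eps]$. For a binary tree $U$ on a set $X\subseteq V$, put
\[
R(U)=\sum_{\{u,v\}\subseteq X}\Bigl((w(u,v)-1)\ln|u\vee v|+w(u,v)\ln\bar d(u\vee v)\Bigr).
\]
Then $\sum_{\{u,v\}\subseteq X}w(u,v)\ln\vol(u\vee v)$ equals $\Gamma(U)+R(U)$ plus a term that depends only on $X$. Replacing the subtree on a cluster $X$ affects only the pairs inside $X$. So by \eqref{eq:SE}, every subtree of an optimal tree minimizes $\Gamma+R$ on its leaf set.

\begin{lemma}\label{lem:rough}
Every split $(a,b)$ of an optimal tree has $ab\ge(a+b)^2/8$.
\end{lemma}

\begin{proof}
Let the children be $A$ and $B$, with $a\le b$ and $s=a+b$. We may assume $b\ge2$. Let $B$ have children $B_1,B_2$ of sizes $b_1\ge b_2$. Replace $A,B$ by $B_1,A\cup B_2$. The cost of the pairs between $B_1$ and $B_2$ rises by at most
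\[
(1+\eps)b_1b_2\ln\Bigl(1+\frac{\vol(A)}{\vol(B)}\Bigr)\le(1+\eps)^2\,\frac{ab_1b_2}b.
\]
With $y=b_1/s$, the cost of the pairs between $A$ and $B_2$ falls by at least
\[
ab_2\ln\Bigl(1+\frac y{(1+\eps)(1-y)}\Bigr)\ge\frac{ab_2}{1+\eps}\ln\frac1{1-y}\ge\frac{ab_2\,y(1+y/2)}{1+\eps}.
\]
No other pair is affected. Put $\beta=b/s$, so that $y\ge\beta/2$. Optimality gives $\beta(1+\beta/4)\le(1+\eps)^3<1.004$. Hence $1/2\le\beta<5/6$, and $ab\ge5s^2/36$.
\end{proof}

Let $U-x$ be the tree obtained from $U$ by deleting the leaf $x$ and suppressing its parent.

\begin{lemma}\label{lem:leaf}
Let $U,U'$ be binary trees on a set $X$ of size $s$. If $U-x=U'-x$ for some $x\in X$, then $|R(U)-R(U')|\le6\eps s$.
\end{lemma}

\begin{proof}
We show that $R(U)-R(U-x)$ lies in an interval of length at most $6\eps s$ that depends only on $X$ and $x$.

First consider the pairs $\{x,v\}$. The $i$-th smallest of the numbers $|x\vee v|$ is at least $i+1$. So $\sum_v\ln(s/|x\vee v|)\le\ln(s^s/s!)\le s$, and
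\[
\sum_{v\ne x}(w(x,v)-1)\ln|x\vee v|-\sum_{v\ne x}(w(x,v)-1)\ln s\in[-\eps s,0].
\]
The terms $w(x,v)\ln\bar d(x\vee v)$ have their sum in $[0,(1+\eps)\eps s]$.

Any other pair is affected only if its LCA $Y$ in $U$ contains $x$. Its LCA in $U-x$ is then $Y\setminus\{x\}$. We have
\[
0\le\ln\frac{|Y|}{|Y|-1}\le\frac1{|Y|-1},\qquad
\Bigl|\ln\frac{\bar d(Y)}{\bar d(Y\setminus\{x\})}\Bigr|\le\frac\eps{|Y|-1}.
\]
If $Y'$ is the child of $Y$ that contains $x$, there are $(|Y'|-1)(|Y|-|Y'|)$ such pairs with LCA $Y$. So the sum of $1/(|Y|-1)$ over all these pairs is at most $\sum_Y(|Y|-|Y'|)\le s$. Their two contributions therefore lie in $[0,\eps s]$ and in $[-(1+\eps)\eps s,(1+\eps)\eps s]$. The four intervals have total length $(5+3\eps)\eps s\le6\eps s$.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $U$ be the subtree of an optimal tree at a node of size $N$. We turn $U$ into a BBT $U^*$ by moving single leaves. Transfers of this kind are familiar in the study of tree shapes; see, for example, \cite{mcnulty}.

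We process the nodes from the bottom up. When we reach a node with split $(a,b)$, $a\le b$, its two subtrees are already BBTs. Suppose that $b-a\ge2$. In the larger subtree, descend always to a largest child and delete the leaf reached. In the smaller subtree, descend always to a smallest child and attach the deleted leaf as a sibling of the leaf reached. Both subtrees remain BBTs. After $\lfloor(b-a)/2\rfloor\le\sqrt{q(b-a)}$ moves, the node is balanced. The splits of its ancestors have not changed.

Put $Z=\sum_{(a,b)\in U}q(b-a)$. By Lemma \ref{lem:rough}, $\sum_{(a,b)\in U}(a+b)^2\le8\binom N2\le4N^2$. Apply Lemma \ref{lem:leaf} to each move, with $X$ the cluster being processed. By the Cauchy--Schwarz inequality,
\[
R(U^*)-R(U)\le6\eps\sum_{(a,b)\in U}(a+b)\sqrt{q(b-a)}\le12\,\eps N\sqrt Z.
\]
Theorem \ref{thm:stability} and Lemma \ref{lem:rough} give $\Gamma(U)-\Gamma(U^*)\ge c_0Z/2$. Since $U$ minimizes $\Gamma+R$, it follows that $\sqrt Z\le24\eps N/c_0\le423\eps N$. If the root split of $U$ has $|a-b|\ge2$, then $Z\ge q(b-a)\ge\frac29(a-b)^2$. Hence $|a-b|\le1000\eps N$.
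\end{proof}

\begin{proof}[Proof of part (b)]
Let $r=2^j$, $a=rk$ and $b=r(k+1)$, so that $n=a+b$ and $\eps=4r/n$. By \eqref{eq:rec} and the upper bound in Lemma \ref{lem:log},
\[
\sigma(a,b)\le c_0r^2/4+2\sigma(a/2,b/2).
\]
Since $\sigma(k,k+1)=0$, induction on $j$ gives $\sigma(a,b)\le c_0r^2/2$.

Partition $V$ into sets $A,B$ of sizes $a,b$. Give weight $1$ to the pairs between them, $1+\eps$ to the pairs in $A$, and $1+\eps'$ to the pairs in $B$, where $\eps'=\eps(a-1)/(b-1)$. Since $2\le a<b\le2a$, we have $\eps/3\le\eps'\le\eps$. The graph is regular. So minimizing \eqref{eq:SE} amounts to minimizing
\[
\Gamma(T)+\eps\,\Gamma^A(T)+\eps'\,\Gamma^B(T),\qquad\text{where }\Gamma^C(T)=\sum_{\{u,v\}\subseteq C}\ln|u\vee v|.
\]
Put $L=F(n)+\eps F(a)+\eps'F(b)$. The tree that joins BBTs on $A$ and $B$ has value $L+\sigma(a,b)<L+0.029r^2$.

Now let $T$ be a binary tree whose root children $X,Y$ differ in size by at most $r/2$. Then $|X|,|Y|\le b-r/4$. So both $B\cap X$ and $B\cap Y$ have at least $r/4$ vertices, and the root separates at least $(r/4)(b/2)\ge rn/16$ pairs of $B$. The restriction of $T$ to $B$ is a binary tree whose LCAs are the sets $(u\vee v)\cap B$, and its cost is at least $F(b)$. Hence
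\[
\Gamma^B(T)\ge F(b)+\frac{rn}{16}\ln\frac nb\ge F(b)+\frac{rn}{16}\ln\frac32.
\]
Likewise $\Gamma^A(T)\ge F(a)$ and $\Gamma(T)\ge F(n)$. The value of $T$ is thus at least $L+\frac{r^2}{12}\ln\frac32>L+0.033r^2$, and $T$ is not optimal. Since $r/2=\eps n/8$, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:spectral}}\label{app:spectral}

Consider the distributions $\mu(u,v)=w(u,v)/\vol(V)$ and $\nu(u,v)=p(u)p(v)$ on $V\times V$, and set $u\vee u=\{u\}$. Expanding $\mathbf 1_S-p(S)$ in eigenvectors of the walk gives the usual mixing bound
\begin{equation}\label{eq:mixing}
|\mu(S\times S)-p(S)^2|\le\lambda\,p(S)\qquad\text{for all }S\subseteq V.
\end{equation}
Since there are no loops, the case $S=\{v\}$ shows that $0<p(v)\le\lambda\le1$.

For a cluster tree $U$ and $\xi\in\{\mu,\nu\}$, put
\[
\Phi_\xi(U)=\mathbb E_\xi\ln\frac1{\max\{\lambda,p(u\vee v)\}}=\int_\lambda^1\Pr\nolimits_\xi[p(u\vee v)\le x]\,\frac{dx}x.
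\]
For $x\ge\lambda$, the maximal clusters of mass at most $x$ partition $V$. The event in the integral says that $u$ and $v$ lie in the same part. Summing \eqref{eq:mixing} over the parts, we obtain
\begin{equation}\label{eq:compare}
|\Phi_\mu(U)-\Phi_\nu(U)|\le\lambda\ln(1/\lambda).
\end{equation}

\begin{lemma}\label{lem:upper}
Every binary tree $T$ satisfies $\Phi_\nu(T)\le\ln2-4c_0J(T)$.
\end{lemma}

\begin{proof}
Let $\psi(x)=x^2\ln(2/x)$. For a node whose children have masses $a\le b$, with $s=a+b$,
\[
\psi(s)-\psi(a)-\psi(b)-2ab\ln\frac1s=a^2\ln\frac as+b^2\ln\frac bs+2ab\ln2\ \ge\ 4c_0\,ab\,\frac{(b-a)^2}{s^2}.
\]
Indeed, both sides vanish if $a=b$. Otherwise the middle expression is $4D(\ln)$ for $a_i=a/2$ and $b_i=b/2$, and Lemma \ref{lem:log} applies. Summing over the internal nodes gives
\[
\sum2ab\ln\frac1s+\sum_v\psi(p(v))\le\ln2-4c_0J(T).
\]
The left side is at least $\mathbb E_\nu\ln(1/p(u\vee v))$, which is at least $\Phi_\nu(T)$.
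\end{proof}

Now let $T$ be optimal. Call its maximal clusters of mass at most $\lambda$ \emph{blocks}.

\begin{lemma}\label{lem:competitor}
There is a cluster tree $T'$ that has the same subtree as $T$ on every block and satisfies $\Phi_\nu(T')\ge\ln2-\lambda-\lambda\ln(2/\lambda)$.
\end{lemma}

\begin{proof}
We use the interval construction of alphabetic codes \cite{gilbert}. Lay out the blocks as consecutive intervals in $[0,1)$ whose lengths are their masses. For a half-open dyadic interval $I$, let $C_I$ be the union of the blocks whose left endpoints lie in $I$. The distinct nonempty sets $C_I$ form a laminar family that contains $V$ and every block. Together with the subtrees on the blocks, they define $T'$.

We have $p(C_I)\le|I|+\lambda$. For each $i\ge0$, the sets $C_I$ with $|I|=2^{-i}$ partition $V$ into at most $2^i$ parts. Hence, in $T'$,
\[
\Pr\nolimits_\nu[p(u\vee v)\le2^{-i}+\lambda]\ge\sum_{|I|=2^{-i}}p(C_I)^2\ge2^{-i}.
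\]
So $\max\{\lambda,p(u\vee v)\}$ is stochastically dominated by the variable that equals $2^{-i}+\lambda$ with probability $2^{-i-1}$. Therefore
\[
\Phi_\nu(T')\ge\ln2-\sum_{i\ge0}2^{-i-1}\ln(1+2^i\lambda)\ge\ln2-\int_0^1\ln\Bigl(1+\frac\lambda x\Bigr)dx.
\]
The integral equals $\ln(1+\lambda)+\lambda\ln(1+1/\lambda)$, which is at most $\lambda+\lambda\ln(2/\lambda)$.
\end{proof}

By \eqref{eq:SE}, the tree $T$ maximizes
\[
\mathbb E_\mu\ln\frac1{p(u\vee v)}=\Phi_\mu+\mathbb E_\mu\max\Bigl\{0,\ln\frac\lambda{p(u\vee v)}\Bigr\}.
\]
In $T$, only the pairs within a block contribute to the last term, and they contribute the same amount in $T'$. Hence $\Phi_\mu(T)\ge\Phi_\mu(T')$. By \eqref{eq:compare}, $\Phi_\nu(T)\ge\Phi_\nu(T')-2\lambda\ln(1/\lambda)$. Lemmas \ref{lem:upper} and \ref{lem:competitor} now give
\[
4c_0J(T)\le2\lambda\ln(1/\lambda)+\lambda+\lambda\ln(2/\lambda)\le3\lambda\ln(2/\lambda).
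\]
Since $3/(4c_0)<14$, Theorem \ref{thm:spectral} follows. \qed

\end{document}
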